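\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title[Moderate Deviations of Estimators: A Short Proof]{A Short Proof of the Moderate Deviation Principle for Maximum Likelihood and Bayesian Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ermakov recently established the moderate deviation principle for maximum likelihood estimators, Bayesian estimators and the posterior measure in models that are differentiable in quadratic mean. We give a short proof of these theorems. It rests on a single limit, that of the joint Laplace transform of the log-likelihood ratio and the truncated score. Beyond elementary probability, only the G\"artner--Ellis theorem and Rosenthal's inequality are used without proof. The argument is the same throughout the moderate deviation zone and works under weaker assumptions.
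\end{abstract}

\subjclass[2020]{62F12, 60F10, 62F15}
\keywords{moderate deviations, maximum likelihood estimator, Bayesian estimator, local asymptotic normality, Hellinger distance, exponential equivalence}

\maketitle

\tableofcontents

\section{Introduction}

A confidence set should miss the true parameter only rarely, so its quality depends on the tails of the distribution of an estimator. Asymptotic normality describes deviations of order $n^{-1/2}$. One would like to know whether the normal tail is still correct, on the logarithmic scale, for deviations of order $u_n$, where $u_n\to0$ and $nu_n^2\to\infty$.

For maximum likelihood estimators this question goes back to Ibragimov and Radavi\v{c}ius \cite{IR,Rad}. Later results, which also cover $M$-estimators, include \cite{Arc,Gao,IK}. Lower bounds for efficiency and the behavior of the likelihood ratio in this zone were studied in \cite{E03,E12,E23,PS}. The closest work is Ermakov's paper \cite{E26}. It answers the question for both maximum likelihood and Bayesian estimators, assuming differentiability in quadratic mean and moment bounds on likelihood ratios.

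The proof in \cite{E26}, the only one we know in this generality, truncates the log-likelihood ratios and applies Prokhorov's inequality with moment estimates from \cite{E03}. It distinguishes two sets of assumptions and two ranges of $u_n$. Its lower bounds come from asymptotic normality and a theorem on Bahadur efficiency \cite{E12}, and it quotes concentration inequalities from \cite{IH}. Posterior risks are discretized and compared region by region.

We prove the theorems of \cite{E26} without using any of these results. The simplification comes from three observations.

\begin{itemize}
\item The joint Laplace transform of the log-likelihood ratio and the truncated score can be computed by dominated convergence (Lemma \ref{lem:laplace}). Three choices of its arguments give the quadratic expansion of the log-likelihood, the large deviation principle for the score, and the passage to moving parameter values.
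\item One random integral bounds both the numerator and the denominator of the posterior (Lemma \ref{lem:post}). The Bayesian estimator is then located by a single comparison of risks.
\item One continuity condition and one chaining inequality control the likelihood both near the true value and far from it, in every dimension.
\end{itemize}

Each estimator is shown directly to be exponentially equivalent to the score, which gives the upper and lower bounds together.

The theorems, and the use of the truncated score and the Hellinger expansion to prove them, are due to Ermakov, who also notes the case $\lambda=0$ of Lemma \ref{lem:laplace}. Expansion in the square root of the density is Le Cam's method \cite{LC}. Lemma \ref{lem:chain} is Kolmogorov's chaining argument, and Lemma \ref{lem:tail} follows the method of Ibragimov and Has'minskii \cite[Section I.5]{IH}; we include their proofs. Reduction of an estimator to a linear statistic is standard in this subject \cite{Arc,IK}, and bounding the denominator of a posterior by convexity is familiar from \cite{GGV}.

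Section 2 states our assumptions and derives them from those of \cite{E26}. Section 3 contains the theorems, numbered as in \cite{E26}. Sections 4 and 5 contain the proofs.

Positive constants $c$, $C$ do not depend on $n$ and may change from line to line. We write $1(A)$ for an indicator, $x\wedge y$ for a minimum and $|\cdot|$ for the Euclidean norm. Where necessary, $n$ is taken sufficiently large.

\section{Problem Statement and Assumptions}

We observe independent $X_1,\dots,X_n$ with common law $P_\theta$, where $\theta$ belongs to a bounded open set $\Theta\subset\R^d$. The laws have positive, jointly measurable densities $f(x,\theta)$ with respect to a measure $\nu$. Fix $\theta_0\in\Theta$ and write $P=P_{\theta_0}$, $\E=\E_{\theta_0}$. Fix also $u_n>0$ such that
\[
u_n\to0,\qquad a_n:=nu_n^2\to\infty .
\]
Put
\[
\xi(\theta,\theta')=\log\frac{f(X_1,\theta')}{f(X_1,\theta)},\qquad
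g(\theta,\theta')=e^{\xi(\theta,\theta')/2}-1 .
\]
Since $\E_\theta(1+g)^2=1$, the Hellinger distance $H$ satisfies
\begin{equation}\label{eq:hell}
H^2(\theta,\theta'):=\E_\theta\, g^2(\theta,\theta')=-2\,\E_\theta\, g(\theta,\theta').
\end{equation}

We always assume that the Fisher information at $\theta_0$ is finite and nonsingular. That is, there are a square integrable score $\varphi=\varphi(X_1)$ and a function $\omega$ with $\omega(0+)=0$ such that
\begin{equation}\label{eq:dqm}
\E\bigl(g(\theta_0,\theta_0+\tau)-\tfrac12\tau^T\varphi\bigr)^2\le|\tau|^2\omega(|\tau|),
\end{equation}
and $I=\E\varphi\varphi^T$ is invertible. By \eqref{eq:hell}, $\E\varphi=0$. We also always assume the following part of condition A0 of \cite{E26}.

\smallskip
\textbf{A0.} For every $\delta>0$, $\inf_{|\theta-\theta_0|\ge\delta}H(\theta_0,\theta)>0$. For all $\theta,\theta'\in\Theta$, $H(\theta,\theta')\le C|\theta-\theta'|$.
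\smallskip

As $\Theta$ is bounded, \eqref{eq:dqm} and A0 give
\begin{equation}\label{eq:sep}
H(\theta_0,\theta)\ge c|\theta-\theta_0|,\qquad\theta\in\Theta .
\end{equation}

We use two further conditions. The first is an exponential Lindeberg condition. The second is needed only when a supremum over $\theta$ is taken.

\smallskip
\textbf{T.} For all $R,\lambda>0$ there is $M>0$ such that, with $\xi=\xi(\theta_0,\theta)$,
\begin{equation}\label{eq:T}
\sup_{|\theta-\theta_0|\le Ru_n}\E\bigl[e^{\lambda|\xi|}1(|\xi|>M)\bigr]=o(u_n^2).
\end{equation}

\textbf{U} (on a set $V\subset\Theta$)\textbf{.} The functions $f(x,\cdot)$ are continuous on $V$, and there are $p\ge q\ge2$ with $q>d$ such that
\[
\E_\theta\bigl(1\wedge|\xi(\theta,\theta')|\bigr)^p\le C|\theta-\theta'|^q,\qquad\theta,\theta'\in V .
\]

In \cite{E26} the role of T is played either by B2 or by B1 together with three conditions C0--C2. The role of U is played by D or E. We recall the parts of these conditions that we need.

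\smallskip
\textbf{B1.} For every $R$ there are $\varepsilon>0$ and $\gamma_n\to\infty$ such that $\xi=\xi(\theta,\theta')$ satisfies $\E_\theta[e^{\gamma_n\xi}1(|\xi|>\varepsilon)]\le C$ whenever $\theta$ and $\theta'$ are within $Ru_n$ of $\theta_0$.

\textbf{B2.} Condition B1 holds with $\gamma_n\ge c|\log u_n|$.

\textbf{C1.} For some $\gamma>0$, $\E|\varphi|^{2+\gamma}<\infty$ and $\omega(h)\le Ch^\gamma$ for small $h$.

\textbf{D.} The set $\Theta$ is convex and $\sup_\theta\E_\theta|\nabla_\theta\log f(X_1,\theta)|^m<\infty$ for some $m>d$.

\textbf{E.} There are $\beta_1,\beta_2>d$, $\varepsilon>0$ and a neighborhood $V$ of $\theta_0$ such that, for $\theta$, $\theta_0+u$, $\theta_0+v\in V$,
\[
\E_\theta\bigl|\xi(\theta_0+u,\theta_0+v)-(v-u)^T\varphi\,1(|u||\varphi|<\varepsilon)\bigr|^{\beta_1}\le C|v-u|^{\beta_2}.
\]

Continuity of $f(x,\cdot)$ is assumed in \cite{E26} for all results on estimators. We also adopt it to give a meaning to the suprema in Theorem 3.1 there.

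\begin{lemma}\label{lem:cond}
\emph{(a)} Condition T follows from B2, and also from B1 and C1.

\emph{(b)} Let the functions $f(x,\cdot)$ be continuous. If $d=1$ or D holds, then U holds on $\Theta$. If E holds, then U holds near $\theta_0$.
\end{lemma}

\begin{proof}
(a) Let $\xi=\xi(\theta_0,\theta)$ with $|\theta-\theta_0|\le Ru_n$. Apply B1 to the pairs $(\theta_0,\theta)$ and $(\theta,\theta_0)$. Since $dP_\theta=e^\xi dP$, we get
\[
\E\bigl[e^{(\gamma_n-1)|\xi|}1(|\xi|>\varepsilon)\bigr]\le C .
\]
Under B2 take $M>\max(\varepsilon,2/c)$. The expectation in \eqref{eq:T} is at most $Ce^{-(\gamma_n-1-\lambda)M}=o(u_n^2)$. Under B1 and C1 take $M=\max(\varepsilon,1)$. By \eqref{eq:dqm} and Markov's inequality,
\[
P(|\xi|>1)\le P(|g(\theta_0,\theta)|>1/3)\le Cu_n^{2+\gamma}.
\]
H\"older's inequality now bounds the expectation in \eqref{eq:T} by $Cu_n^{\sigma(2+\gamma)}$ for any fixed $\sigma\in(0,1)$. Choose $\sigma>2/(2+\gamma)$.

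(b) Since $1\wedge|y|\le C_m|e^{y/m}-1|$,
\[
\E_\theta\bigl(1\wedge|\xi(\theta,\theta')|\bigr)^m\le C\int\bigl|f^{1/m}(x,\theta')-f^{1/m}(x,\theta)\bigr|^m d\nu .
\]
If $d=1$, take $m=2$ and use A0. Let now $d\ge2$. Under D, integration of $\nabla_\theta f^{1/m}$ along the segment from $\theta$ to $\theta'$ bounds the right side by $C|\theta-\theta'|^m$.

Under E, add the expressions inside the modulus for $(u,v)=(0,he_j)$ and $(he_j,0)$, where $e_j$ is a coordinate vector and $h>0$ is small. The logarithms cancel, leaving
\[
\E_\theta\bigl|he_j^T\varphi\,1(h|\varphi|\ge\varepsilon)\bigr|^{\beta_1}\le Ch^{\beta_2}.
\]
Summation over $j$ gives $P_\theta(|\varphi|\ge\varepsilon/h)\le Ch^{\beta_2}$. Hence $\sup_{\theta\in V}\E_\theta|\varphi|^q<\infty$ for $d<q<\beta_1\wedge\beta_2$. Condition E now yields U with this $q$ and $p=\beta_1$, because
\[
\E_\theta\bigl(1\wedge|\xi(\theta,\theta')|\bigr)^{\beta_1}\le C|\theta-\theta'|^{\beta_2}+C|\theta-\theta'|^q\,\E_\theta|\varphi|^q .
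\]
The indicator in E, as printed in \cite{E26}, can also be read as $1(u_n|\varphi|<\varepsilon)$. In that case compare a fixed $n$ with $n\to\infty$ at $(u,v)=(0,he_j)$. Fatou's lemma gives $\sup_{\theta\in V}\E_\theta|\varphi|^{\beta_1}<\infty$, and we conclude in the same way.
\end{proof}

Thus C0 and C2 are not needed. Moreover, U is strictly weaker than D. For $f(x,\theta)=c\prod_{j=1}^d\exp(-|x_j-\theta_j|^\alpha)$ with $1/2<\alpha<1$, we have $|\xi(\theta,\theta')|\le d|\theta-\theta'|^\alpha$. So T and U hold, while D fails if $d(1-\alpha)\ge1$.

As in the theorems of \cite{E26}, the set $\Theta$ is bounded throughout. We do not pursue the remarks made there on unbounded sets.

\section{Main Results}

In all the theorems we assume \eqref{eq:dqm}, A0 and T.

We use the local parameter $t$ defined by $\theta_n(t)=\theta_0+u_nI^{-1/2}t$, and write $P_{n,b}$ for the law of the sample when $\theta=\theta_n(b)$. The vector called $b$ in \cite{E26} is our $I^{-1/2}b$. Events $A_n$ are called \emph{negligible} if
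\[
\lim_{n\to\infty}a_n^{-1}\log\sup_{|b|\le R}P_{n,b}(A_n)=-\infty\qquad\text{for every }R .
\]
We write $Y_n=o_e(1)$ if the events $\{|Y_n|>\delta\}$ are negligible for every $\delta>0$.

\subsection{Local asymptotic normality in the moderate deviation zone}

Fix any $\varepsilon>0$, let $\varphi_n=\varphi\,1(u_n|\varphi|<\varepsilon)$, and put
\[
\Delta_n=\frac{I^{-1/2}}{nu_n}\sum_{i=1}^n\varphi_n(X_i),\qquad
L_n(t)=\frac1{a_n}\sum_{i=1}^n\log\frac{f(X_i,\theta_n(t))}{f(X_i,\theta_0)} .
\]
The statistic $\psi_n$ of \cite{E26} is $a_n^{1/2}\Delta_n$. Define the remainder $r_n$ by
\begin{equation}\label{eq:quad}
L_n(t)=t^T\Delta_n-\tfrac12|t|^2+r_n(t)=\tfrac12|\Delta_n|^2-\tfrac12|t-\Delta_n|^2+r_n(t).
\end{equation}

\begin{theorem}\label{thm:lan}
\emph{(i)} For every bounded sequence $t_n$ in $\R^d$, $r_n(t_n)=o_e(1)$.

\emph{(ii)} If U holds near $\theta_0$, then $\sup_{|t|\le R}|r_n(t)|=o_e(1)$ for every $R$.

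\emph{(iii)} Suppose that the Fisher information is finite at all $\theta$ near $\theta_0$, with scores $\varphi_\theta$, and that $\theta\mapsto\varphi_\theta f^{1/2}(\cdot,\theta)\in L^2(\nu)$ is continuous at $\theta_0$. Let $b_n$ be bounded, and define $\Delta_n'$ as $\Delta_n$, with $\varphi_{\theta_n(b_n)}$ in place of $\varphi$. Then \emph{(i)} and \emph{(ii)} also hold with $b_n+\Delta_n'$ in place of $\Delta_n$.
\end{theorem}

The four expansions of \cite[Theorem 3.1]{E26} follow from the identity
\[
L_n(b+t)-L_n(b)=t^T(\Delta_n-b)-\tfrac12|t|^2+r_n(b+t)-r_n(b).
\]
They are uniform in bounded $t$ and $b$ because the sequences above are arbitrary. They are stated there with thresholds tending to zero; to obtain this form, let $\delta$ decrease sufficiently slowly with $n$.

Two of those expansions use the score at $\theta_n(b)$, and they correspond to part (iii). Their proof in \cite{E26} presupposes that \eqref{eq:dqm} holds near $\theta_0$ with a common $\omega$. Then $\varphi_\theta f^{1/2}(\cdot,\theta)$ is a uniform limit of continuous difference quotients, so (iii) applies and the Fisher information is continuous.\footnote{Some such assumption is necessary for these two expansions. Take the normal law on $\R^2$ with identity covariance and mean $\int_0^\theta(\cos\alpha(s),\sin\alpha(s))\,ds$, where $0\le\alpha\le1$ is continuous off $\theta_0=0$, $\alpha(u_n)=1$ and $\int_0^\theta\alpha=o(\theta)$. The Fisher information is identically $1$, and A0 and B2 hold. Yet the score at $u_n$ has direction $(\cos1,\sin1)$, while the log-likelihood ratio between $u_n$ and $0$ has limiting direction $(1,0)$.} Part (iii) is not used in the other theorems.

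\begin{theorem}\label{thm:score}
For every $b$, the sequence $\Delta_n-b$ satisfies under $P_{n,b}$ the large deviation principle with speed $a_n$ and rate function $|x|^2/2$.
\end{theorem}

\subsection{Maximum likelihood estimator}

Let $\hat\theta_n$ be any estimator with values in $\Theta$ that maximizes the likelihood whenever a maximum exists. The proof shows that a maximum exists outside negligible events.

\begin{theorem}\label{thm:mle}
Let U hold on $\Theta$, and put $t_n^*=I^{1/2}(\hat\theta_n-\theta_0)/u_n$. Then
\begin{equation}\label{eq:equiv}
t_n^*-\Delta_n=o_e(1).
\end{equation}
For every $b\in\R^d$ and every open $\Omega\subset\R^d$,
\begin{equation}\label{eq:mdp}
\lim_{n\to\infty}a_n^{-1}\log P_{n,b}(t_n^*-b\in\Omega)=-\tfrac12\inf_{x\in\Omega}|x|^2 .
\end{equation}
Moreover, for every $b$,
\begin{equation}\label{eq:wilks}
L_n(t_n^*)-L_n(b)=\tfrac12|\Delta_n-b|^2+o_e(1)=\tfrac12|t_n^*-b|^2+o_e(1).
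\end{equation}
\end{theorem}

\begin{theorem}\label{thm:unif}
Suppose in addition that T holds for every sequence $u_n\to0$ with $nu_n^2\to\infty$. Replace $u_n$ by a free variable $u>0$ in all the definitions. Then \eqref{eq:equiv}--\eqref{eq:wilks} hold as joint limits in $(n,u)$ when $u\to0$ and $nu^2\to\infty$.
\end{theorem}

\subsection{Bayesian estimator}

Let the prior density $\pi$ be bounded on $\Theta$ and bounded away from zero near $\theta_0$. Denote the posterior measure by $Q_n$. Let $\|\cdot\|$ be any norm on $\R^d$. Let $l_1:[0,\infty)\to[0,\infty)$ be nondecreasing and positive on $(0,\infty)$, and suppose that for some $k,c_0>0$
\begin{equation}\label{eq:loss}
l_1(ax)\le Ca^kl_1(x),\qquad l_1(2x)\ge(1+c_0)l_1(x)\qquad(a\ge1,\ x>0).
\end{equation}
All priors and loss functions allowed in \cite{E26} have these properties. Let $\tilde\theta_n$ be any estimator with values in $\Theta$ that minimizes $\int l_1(\|z-\theta\|)\,Q_n(d\theta)$ over $z\in\Theta$ whenever a minimum exists. Again, it exists outside negligible events.

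\begin{theorem}\label{thm:bayes}
Relations \eqref{eq:equiv} and \eqref{eq:mdp} hold for $t_n^*=I^{1/2}(\tilde\theta_n-\theta_0)/u_n$. If U holds near $\theta_0$, then so does \eqref{eq:wilks}. If T holds for every sequence $u_n\to0$ with $nu_n^2\to\infty$, these conclusions hold in the form given in Theorem \ref{thm:unif}.
\end{theorem}

\subsection{Concentration of the posterior measure}

\begin{theorem}\label{thm:post}
For every $b\in\R^d$, every open $\Omega\subset\R^d$ and every $\beta\in(0,1)$,
\[
\lim_{n\to\infty}a_n^{-1}\log P_{n,b}\bigl(Q_n(\theta_n(b+\Omega))>\beta\bigr)=-\tfrac12\inf_{x\in\Omega}|x|^2 .
\]
\end{theorem}

\section{Proofs of Theorems 3.1--3.4}

After an affine change of parameter we may take $\theta_0=0$ and $I$ equal to the identity, so that $\theta_n(t)=u_nt$. The norms in the loss function and in the truncation of the score are replaced by other norms, which affects only constants.

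We use just three properties of the truncated score:
\begin{equation}\label{eq:score}
u_n|\varphi_n|\le C,\qquad\E|\varphi_n-\varphi|^2\to0,\qquad\E\varphi_n=o(u_n).
\end{equation}
The last one holds because $|\E\varphi_n|=|\E(\varphi-\varphi_n)|\le Cu_n\E[|\varphi|^21(\varphi_n\ne\varphi)]$.

\subsection{The Laplace transform}

\begin{lemma}\label{lem:laplace}
For every $\lambda\in\R$, uniformly for $s,t$ in bounded subsets of $\R^d$,
\[
a_n^{-1}\log\E\exp\bigl\{a_n\bigl(\lambda L_n(t)+s^T\Delta_n\bigr)\bigr\}\longrightarrow\tfrac12|\lambda t+s|^2-\tfrac\lambda2|t|^2 .
\]
\end{lemma}

\begin{proof}
It suffices to consider sequences $s_n\to s$ and $t_n\to t$. Put $\xi=\xi(0,u_nt_n)$, $g=g(0,u_nt_n)$ and $y=u_ns_n^T\varphi_n(X_1)$. The expectation equals $(\E F)^n$, where $F=e^{\lambda\xi+y}=(1+g)^{2\lambda}e^y$. Write
\[
F=1+2\lambda g+y+u_n^2G .
\]
By \eqref{eq:dqm} and \eqref{eq:score}, $g/u_n\to t^T\varphi/2$ and $y/u_n\to s^T\varphi$ in $L^2(P)$. Taylor's formula therefore gives
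\[
G\to\tfrac12\bigl((\lambda t+s)^T\varphi\bigr)^2-\tfrac\lambda4(t^T\varphi)^2\qquad\text{in probability}.
\]
With $M$ from condition T, we also have
\[
u_n^2|G|\le C(g^2+y^2)+Ce^{|\lambda\xi|}1(|\xi|>M).
\]
Indeed, $y$ is bounded. If $|\xi|\le M$, the inequality is Taylor's bound on a compact set. If $|\xi|>M$, then $|g|\ge c$, so $|1+2\lambda g+y|\le Cg^2$.

After division by $u_n^2$, the right side converges in $L^1(P)$. Hence $G$ is uniformly integrable, and $\E G\to\frac12|\lambda t+s|^2-\frac\lambda4|t|^2$. Finally, $\E y=o(u_n^2)$ by \eqref{eq:score}, and $2\E g=-\E g^2=-u_n^2(|t|^2/4+o(1))$ by \eqref{eq:hell}. Thus
\[
\E F=1+u_n^2\bigl(\tfrac12|\lambda t+s|^2-\tfrac\lambda2|t|^2+o(1)\bigr).\qedhere
\]
\end{proof}

We apply the lemma three times.

\emph{Take $s=0$.} For all $\lambda\in\R$ and $R>0$,
\begin{equation}\label{eq:mom}
\sup_{|t|\le R}\E e^{\lambda a_nL_n(t)}\le e^{Ca_n}.
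\end{equation}
By the Cauchy--Schwarz inequality, $P_{n,b}(A)\le e^{Ca_n}P(A)^{1/2}$ for $|b|\le R$. From now on it is therefore enough to check negligibility under $P$.

\emph{Take $s=-\lambda t$,} with both signs of $\lambda$. For all $\lambda,R>0$,
\begin{equation}\label{eq:rem}
\sup_{|t|\le R}\E e^{\lambda a_n|r_n(t)|}\le e^{o(a_n)}.
\end{equation}
Hence $P(|r_n(t)|>\delta)\le e^{-\lambda\delta a_n+o(a_n)}$ uniformly in $|t|\le R$. As $\lambda$ is arbitrary, this proves Theorem \ref{thm:lan}(i).

\emph{Take $\lambda=1$ and $t=b$.} Then $a_n^{-1}\log\E_{\theta_n(b)}e^{a_ns^T(\Delta_n-b)}\to|s|^2/2$ for every $s$. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, this convergence implies the large deviation principle with speed $a_n$ and rate function $|x|^2/2$. This proves Theorem \ref{thm:score}. In particular, for every $R>0$ and large $n$,
\begin{equation}\label{eq:tight}
P(|\Delta_n|>R)\le e^{-R^2a_n/4}.
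\end{equation}

\subsection{Uniform estimates}

In this subsection we work on the scale $n^{-1/2}$. For $v,w\in\sqrt n\,\Theta$, put
\begin{gather*}
Z_n(w)=\prod_{i=1}^n\frac{f(X_i,w/\sqrt n)}{f(X_i,0)}=e^{a_nL_n(w/\sqrt{a_n})},\\
\Gamma(v,w)=1\wedge|\log Z_n(v)-\log Z_n(w)| .
\end{gather*}
By a unit cube we mean a set $z+[0,1)^d$ with $z\in\mathbb Z^d$.

\begin{lemma}\label{lem:incr}
If U holds on $V$, then $\E[Z_n(w)\Gamma^p(v,w)]\le C|v-w|^q$ for all $v,w\in\sqrt n\,V$.
\end{lemma}

\begin{proof}
We may assume $h=|v-w|\le1$. Put $\theta=w/\sqrt n$ and $\theta'=v/\sqrt n$, so that the left side is $\E_\theta\Gamma^p$. Let $\eta_i$ be the point of $[-1,1]$ nearest to $\log(f(X_i,\theta')/f(X_i,\theta))$. Then
\[
\Gamma^p\le\Bigl|\sum_i\eta_i\Bigr|^p+\sum_i|\eta_i|^p,
\]
since the last sum is at least $1$ if any logarithm has been changed. With $g=g(\theta,\theta')$ we have $\eta_1^2+|\eta_1-2g|\le Cg^2$. So \eqref{eq:hell} and A0 give $n\E_\theta\eta_1^2+n|\E_\theta\eta_1|\le Ch^2$. Since $q\ge2$, condition U gives $n\E_\theta|\eta_1|^p\le Ch^q$. Rosenthal's inequality \cite{Ros} for independent identically distributed variables and $p\ge2$ states that
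\[
\E_\theta\Bigl|\sum_i\eta_i\Bigr|^p\le C_p\Bigl(n\E_\theta|\eta_1|^p+(n\E_\theta\eta_1^2)^{p/2}+|n\E_\theta\eta_1|^p\Bigr).
\]
The right side is at most $Ch^q$, because $p\ge q$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $Y$ be a process with continuous paths on a subset $B$ of a unit cube. Let $p>0$, $q>d$, $K\ge1$, $\rho>0$ and $y\in\R$. Suppose that for all $v,w\in B$
\[
\E\bigl(1\wedge|Y(v)-Y(w)|\bigr)^p\le K|v-w|^q,\qquad P(Y(w)>y)\le\rho .
\]
Then $P(\sup_BY>y+1)\le CK\rho^\kappa$, where $C,\kappa>0$ depend only on $d,p,q$.
\end{lemma}

\begin{proof}
We may assume $\rho\le1$. Form a set $B_j$ by choosing a point of $B$ in each dyadic cube of side $2^{-j}$ that meets $B$. Link each point of $B_{j+1}$ to the point of $B_j$ in its parent cube. Put $\alpha=(q-d)/(2p)$, and call such a link bad if $Y$ changes along it by more than $(1-2^{-\alpha})2^{-j\alpha}$. By Markov's inequality, the probability of a bad link at level $j$ is at most $CK2^{j(d-q+\alpha p)}=CK2^{-j(q-d)/2}$. If no link at a level $j\ge J$ is bad, then $\sup_BY\le\max_{B_J}Y+1$ by continuity. Hence
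\[
P\bigl(\sup\nolimits_BY>y+1\bigr)\le2^{Jd}\rho+CK2^{-J(q-d)/2}.
\]
Take the largest $J$ with $2^{Jd}\le\rho^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lan}(ii)]
Put $Y(w)=a_n|r_n(w/\sqrt{a_n})|$ for $|w|\le R\sqrt{a_n}$. By \eqref{eq:quad},
\[
1\wedge|Y(v)-Y(w)|\le\Gamma(v,w)+\sqrt{a_n}\,(|\Delta_n|+R)|v-w| .
\]
Fix $\sigma\in(d/q,1)$. Since $\Gamma\le1$, H\"older's inequality, Lemma \ref{lem:incr} and \eqref{eq:mom} give
\[
\E\Gamma^p\le\bigl(\E[Z_n(w)\Gamma^p]\bigr)^\sigma\bigl(\E Z_n(w)^{-\sigma/(1-\sigma)}\bigr)^{1-\sigma}\le e^{Ca_n}|v-w|^{\sigma q}.
\]
Also $\E|\Delta_n|^p\le e^{Ca_n}$, by Lemma \ref{lem:laplace} with $\lambda=0$. Thus Lemma \ref{lem:chain} applies in each of the $O(a_n^{d/2})$ unit cubes that meet the ball, with $K=e^{Ca_n}$ and with $\sigma q$ in place of $q$. Taking $y=\delta a_n$ and using \eqref{eq:rem}, we obtain
\[
P\Bigl(\sup_{|t|\le R}|r_n(t)|>\delta+a_n^{-1}\Bigr)\le e^{(C-\kappa\lambda\delta+o(1))a_n}.
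\]
Here $\lambda$ is arbitrary, and $C$ and $\kappa$ do not depend on it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lan}(iii)]
Let $\varphi'$ be the score at $u_nb_n$ and $\chi_n$ its truncation. It suffices to verify \eqref{eq:score} for $\chi_n+u_nb_n$. The first property is clear. Put $g=g(0,u_nb_n)$. In $L^2(P)$ we have $(1+g)\varphi'\to\varphi$ and $g/u_n-b_n^T\varphi/2\to0$. So $\chi_n\to\varphi$ and $g\chi_n\to0$ in probability. Both limits hold in $L^2(P)$, because
\[
|g\chi_n|\le C|g|/u_n,\qquad|\chi_n|\le|(1+g)\varphi'|+|g\chi_n| .
\]
Next, $\E[(1+g)^2\varphi']=\E_{u_nb_n}\varphi'=0$, so
\[
\bigl|\E[(1+g)^2\chi_n]\bigr|\le Cu_n\E\bigl[|(1+g)\varphi'|^21(\chi_n\ne\varphi')\bigr]=o(u_n).
\]
Therefore $\E\chi_n=-\E[g(2\chi_n+g\chi_n)]+o(u_n)=-u_nb_n+o(u_n)$.
\end{proof}

The next lemma disposes of distant parameter values. In it, $w$ ranges over $\sqrt n\,\Theta$, and the constants do not depend on $A>0$.

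\begin{lemma}\label{lem:tail}
\emph{(a)} For each $k\ge0$, $\E\bigl(\int_{|w|>A}|w|^kZ_n(w)\,dw\bigr)^{1/2}\le Ce^{-cA^2}$.

\emph{(b)} If U holds on $\Theta$, then $P\bigl(\sup_{|w|>A}Z_n(w)\ge1\bigr)\le Ce^{-cA^2}$.
\end{lemma}

\begin{proof}
Let $B$ be a nonempty intersection of $\{w\in\sqrt n\,\Theta:|w|>A\}$ with a unit cube, and let $m_B=\inf_B|w|$. By \eqref{eq:hell} and \eqref{eq:sep}, for $w\in B$,
\[
\E Z_n^{1/2}(w)=\bigl(1-\tfrac12H^2(0,w/\sqrt n)\bigr)^n\le\rho_B:=e^{-cm_B^2}.
\]
For any fixed $\kappa>0$, $\sum_B(m_B+\sqrt d)^{k/2}\rho_B^\kappa\le Ce^{-c'A^2}$ with $c'>0$. So it suffices to bound $\E(\int_BZ_n)^{1/2}$ and $P(\sup_BZ_n>e^{-1})$ by a constant times a fixed positive power of $\rho_B$.

(a) By the Cauchy--Schwarz inequality and A0,
\[
\E|Z_n(v)-Z_n(w)|\le2\sqrt n\,H(v/\sqrt n,w/\sqrt n)\le C|v-w| .
\]
Split $B$ into at most $N^d$ sets $S_j$ of diameter at most $\sqrt d/N$, and choose $w_j\in S_j$. Then $\int_BZ_n\le\sum_jZ_n(w_j)+\sum_j\int_{S_j}|Z_n-Z_n(w_j)|$. Since the square root is subadditive and concave,
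\[
\E\Bigl(\int_BZ_n\Bigr)^{1/2}\le N^d\rho_B+CN^{-1/2}.
\]
Take $N=\lceil\rho_B^{-1/(2d)}\rceil$.

(b) Put $Y=\max(\log Z_n,-2)$. We have $Y(v)=Y(w)$ unless $Z_n(v)$ or $Z_n(w)$ exceeds $e^{-2}$. Hence
\[
\bigl(1\wedge|Y(v)-Y(w)|\bigr)^p\le e^2\bigl(Z_n(v)+Z_n(w)\bigr)\Gamma^p(v,w).
\]
By Lemma \ref{lem:incr} and Markov's inequality, Lemma \ref{lem:chain} applies on $B$ with $K=C$, $y=-2$ and $\rho=e\rho_B$.
\end{proof}

\subsection{Proofs of Theorems 3.3 and 3.4}\label{sec:mle}

\begin{proof}[Proof of Theorem \ref{thm:mle}]
Fix $R,\delta>0$ and consider the event
\[
|\Delta_n|\le R,\qquad\sup_{|t|>R}L_n(t)<0,\qquad\sup_{|t|\le R}|r_n(t)|\le\delta .
\]
By \eqref{eq:tight}, Lemma \ref{lem:tail}(b) and Theorem \ref{thm:lan}(ii), its complement has probability at most $Ce^{-cR^2a_n}$ for large $n$, where $c$ does not depend on $R$. On this event $L_n$ attains its maximum, and only in the ball $|t|\le R$, because $L_n(0)=0$. By \eqref{eq:quad}, the inequality $L_n(t_n^*)\ge L_n(\Delta_n)$ gives $|t_n^*-\Delta_n|^2\le4\delta$. As $R$ and $\delta$ are arbitrary, \eqref{eq:equiv} follows.

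To prove \eqref{eq:mdp}, let $A_n=\{t_n^*-b\in\Omega\}$ and put
\[
\Omega_\delta=\{x:\operatorname{dist}(x,\R^d\setminus\Omega)>\delta\},\qquad
\Omega^\delta=\{x:\operatorname{dist}(x,\Omega)\le\delta\}.
\]
By \eqref{eq:equiv}, outside negligible events,
\begin{equation}\label{eq:sandwich}
\{\Delta_n-b\in\Omega_\delta\}\subset A_n\subset\{\Delta_n-b\in\Omega^\delta\}.
\end{equation}
The set $\Omega_\delta$ is open and $\Omega^\delta$ is closed. The infima of $|x|^2$ over both tend to $\inf_\Omega|x|^2$ as $\delta\to0$. So \eqref{eq:mdp} follows from Theorem \ref{thm:score}.

Finally, \eqref{eq:quad} gives
\[
L_n(t_n^*)-L_n(b)=\tfrac12|\Delta_n-b|^2-\tfrac12|t_n^*-\Delta_n|^2+r_n(t_n^*)-r_n(b).
\]
By \eqref{eq:equiv} and Theorem \ref{thm:lan}(ii), the differences between $L_n(t_n^*)-L_n(b)$, $\frac12|\Delta_n-b|^2$ and $\frac12|t_n^*-b|^2$ become $o_e(1)$ when multiplied by $1(|\Delta_n|\le R)$. This holds for every $R$, so \eqref{eq:tight} yields \eqref{eq:wilks}.
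\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unif}]
If one of the joint limits failed, it would fail along pairs $(n_j,v_j)$ with $v_j\to0$, $n_jv_j^2\to\infty$ and $n_j$ strictly increasing. Put $u_{n_j}=v_j$, and $u_n=n^{-1/4}$ for all other $n$. This sequence contradicts Theorem \ref{thm:mle}.
\end{proof}

\section{Proof of Theorem 3.5}

We keep the normalization of Section 4. Let $\mu_n$ be the posterior law of $t=\theta/u_n$. Its density on $\Theta/u_n$ is proportional to $e^{a_nL_n(t)}\pi(u_nt)$. The following lemma does not require condition U.

\begin{lemma}\label{lem:post}
For all $k\ge0$ and $\delta>0$,
\[
\int_{|t-\Delta_n|>\delta}|t-\Delta_n|^k\,\mu_n(dt)=o_e(1).
\]
\end{lemma}

\begin{proof}
We may assume $\delta\le1$. Fix a large $R$ and put
\[
W_n=\int_{|t|\le R}e^{a_n|r_n(t)|}\,dt .
\]
Jensen's inequality, Fubini's theorem and \eqref{eq:rem} give $\E W_n^\lambda\le e^{o(a_n)}$ for every $\lambda\ge1$. So the first of the inequalities
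\begin{equation}\label{eq:good}
W_n\le e^{\delta^2a_n/8},\qquad|\Delta_n|\le R-1,\qquad\int_{|t|>R}|t|^ke^{a_nL_n(t)}dt\le e^{-a_n}
\end{equation}
fails only on negligible events. The second is controlled by \eqref{eq:tight}. The third fails with probability at most $Ce^{(1/2-cR^2)a_n}$, by Lemma \ref{lem:tail}(a) with $A=R\sqrt{a_n}$ and Markov's inequality. As $R$ is arbitrary, it suffices to show that the integral in the lemma tends to zero uniformly on the event \eqref{eq:good}.

Work on this event. Put $N=e^{a_n|\Delta_n|^2/2}\ge1$, and let $B$ be the ball of radius $\delta/2$ about $\Delta_n$. By the Cauchy--Schwarz inequality, $\int_Be^{-a_n|r_n|}\ge\operatorname{vol}(B)^2/W_n$. Hence \eqref{eq:quad} gives
\[
\int_Be^{a_nL_n(t)}dt\ge cNe^{-\delta^2a_n/8}/W_n\ge cNe^{-\delta^2a_n/4}.
\]
In the other direction, splitting at $|t|=R$,
\begin{align*}
\int_{|t-\Delta_n|>\delta}|t-\Delta_n|^ke^{a_nL_n(t)}dt
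&\le(2R)^kNe^{-\delta^2a_n/2}W_n+2^ke^{-a_n}\\
&\le CNe^{-3\delta^2a_n/8}.
\end{align*}
The function $\pi(u_nt)$ is bounded above everywhere and bounded away from zero on $B$. So the integral in the lemma is at most $Ce^{-\delta^2a_n/8}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bayes}]
Fix $\delta>0$. Up to a constant factor, the posterior risk of the decision $u_nz$ is
\[
\mathcal R_n(z)=\int\frac{l_1(u_n\|z-t\|)}{l_1(u_n\delta)}\,\mu_n(dt).
\]
It is continuous in $z$, being the convolution of a locally bounded function with a density of bounded support. With $k$ from \eqref{eq:loss}, put
\[
J_n=\int_{\|t-\Delta_n\|>\delta}\bigl(\|t-\Delta_n\|/\delta\bigr)^k\mu_n(dt).
\]
By Lemma \ref{lem:post} and the equivalence of norms, $J_n=o_e(1)$. The ball $\|t-\Delta_n\|\le\delta$ has posterior mass at least $1-J_n$. So \eqref{eq:loss} gives
\[
\mathcal R_n(\Delta_n)\le1+CJ_n,\qquad
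\inf_{\|z-\Delta_n\|\ge3\delta}\mathcal R_n(z)\ge(1+c_0)(1-J_n).
\]
Outside negligible events the first bound is smaller than the second and, by \eqref{eq:tight}, the ball $\|z-\Delta_n\|\le3\delta$ lies in $\Theta/u_n$. The minimum of $\mathcal R_n$ over $\Theta/u_n$ is then attained, and only in this ball. This proves \eqref{eq:equiv}.

In Section \ref{sec:mle}, relation \eqref{eq:mdp} was deduced from \eqref{eq:equiv} and Theorem \ref{thm:score}, and \eqref{eq:wilks} required in addition only Theorem \ref{thm:lan}(ii). These deductions and the proof of Theorem \ref{thm:unif} use no other property of the estimator. They give the remaining assertions.
\end{proof}

\subsection{Proof of Theorem 3.6}

By Lemma \ref{lem:post} with $k=0$, outside negligible events,
\[
\mu_n\{t:|t-\Delta_n|>\delta\}<\beta\wedge(1-\beta).
\]
Then \eqref{eq:sandwich} holds for $A_n=\{\mu_n(b+\Omega)>\beta\}$. Apply Theorem \ref{thm:score} and let $\delta\to0$. \qed

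\end{document}
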